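\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\RUB}{\mathrm{RUB}}
\newcommand{\sRUB}{\mathrm{sRUB}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\gu}{\overline{g}}
\newcommand{\gl}{\underline{g}}

\title{Robust Upper Bounds with a Dimension-Free Gap\\ for Every $L_p$ Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Robust Upper Bound (RUB) of Bertsimas, Boix, Villalobos Carballo and den Hertog bounds the worst-case output of a ReLU network by a maximum over a finite set. It applies only to the $L_1$ ball, and it comes with no guarantee of being close to the true worst case. We remove both limitations with two deterministic bounds indexed by a level $k$. The first (\textit{Sparse Robust Upper Bound} or sRUB) is a closed-form bound for the $L_1$ ball that is never larger than RUB and has gap $O(k^{-1/2})$. The second (\textit{Herded Robust Upper Bound} or hRUB) applies to every $L_p$ ball. For fixed $p>1$ it evaluates the network at $2^{O(k)}$ points, whatever the input dimension, width and depth. Its gap is $O(k^{-1/2})$ relative to a spectral norm of the network and $O(k^{-1/\max\{p,2\}})$ relative to the path norm. These rates are optimal up to absolute constants among methods that evaluate the network, and their exponents are optimal among all deterministic algorithms under the Satisfiability Hypothesis.
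\end{abstract}

\section{Introduction}

A small change in the input of a neural network can change its prediction \citep{szegedy}. To rule out such attacks, one needs an upper bound on the output of the network over a set of perturbations. The quality of the bound is measured by its \textit{gap}, the amount by which it exceeds the true worst case. A robust input is certified only when its margin is larger than the gap.

\citet{rub} derived a bound of this kind from Robust Optimization. Their main theorem (Theorem 7 for two layers and Theorem 11 in general) states that the maximum of a network over an $L_1$ ball in $\R^M$ is at most the maximum of an auxiliary network over the $2M$ vertices of the ball. They leave open the extension to other norms and the analysis of tightness. The gap of their bound can in fact be a constant fraction of the trivial bound given by the weights, already with two hidden neurons. The same holds for every single-neuron convex relaxation.

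In this paper we construct bounds whose gap is known in advance and can be made arbitrarily small without a cost exponential in the dimension. Let $\rho$ be the radius of the $L_p$ ball, let $1/p+1/q=1$, and let $P$ and $S$ be the path norm and the spectral norm of the network (see Section~\ref{sec:problem}). We introduce two methods:

\begin{itemize}
\item \textit{Sparse Robust Upper Bound} or sRUB (Theorem~\ref{thm:srub}): We add one parameter per neuron to the auxiliary network of RUB and maximize over averages of $k$ vertices. Setting the new parameters to zero recovers RUB. Setting them to one gives a gap of at most $(L-1)\rho P/(2\sqrt k)$ for $L$ layers, to which only paths through negative weights contribute.

\item \textit{Herded Robust Upper Bound} or hRUB (Theorem~\ref{thm:hrub} and Corollary~\ref{cor:main}): For every $p\in[1,\infty]$ we construct a finite set of attacks that contains a nearly optimal one. It has at most $(2M)^k$ elements if $p=1$ and $2^{O(qk)}$ elements if $p>1$. The resulting upper bounds have gaps at most
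\[
21\,\rho S\,k^{-1/2}\qquad\text{and}\qquad 21\,\rho P\,k^{-1/\max\{p,2\}}.
\]
The construction is deterministic, and its running time is polynomial in this number of elements and in the size of the network. This is our main result.
\end{itemize}

We also prove matching lower bounds (Theorems~\ref{thm:query} and~\ref{thm:hard}). Table~\ref{tab} summarizes the running times. To our knowledge these are the first polynomial-time additive approximation schemes for certifying ReLU networks of unrestricted dimension and depth over $L_p$ balls.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & gap $\varepsilon\rho P$ & gap $\varepsilon\rho S$\\
\midrule
$p=1$ & $N^{O(1/\varepsilon^2)}$ & $N^{O(1/\varepsilon^2)}$\\
$1<p\le 2$ & $2^{O(q/\varepsilon^2)}N^{O(1)}$ & $2^{O(q/\varepsilon^2)}N^{O(1)}$\\
$2<p<\infty$ & $2^{O((21/\varepsilon)^p)}N^{O(1)}$ & $2^{O(1/\varepsilon^2)}N^{O(1)}$\\
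$p=\infty$ & NP-hard for a fixed $\varepsilon>0$ & $2^{O(1/\varepsilon^2)}N^{O(1)}$\\
\bottomrule
\end{tabular}
\caption{Time to compute a provable upper bound with a given gap on an input of size $N$.}\label{tab}
\end{table}

Section~\ref{sec:previous} discusses earlier work and Section~\ref{sec:problem} sets up the problem. Sections~\ref{sec:srub} and~\ref{sec:hrub} develop the two methods, and Section~\ref{sec:lower} proves the lower bounds. The lemmas are proved in Appendix~\ref{app}.

\section{Previous Works on Certified Bounds and Coverings}\label{sec:previous}

Most scalable certificates relax each neuron separately \citep{wong,crown}, and \citet{salman} describe the limits of this approach. Sharper single-neuron relaxations were found by \citet{tjandra} for boxes and by \citet{behl} for the simplex and the $L_1$ ball. Further improvements come from groups of neurons \citep{singh}, branching \citep{beta} and semidefinite programming \citep{raghu}. The last line includes the recent method of \citet{chiu}, which handles all $L_p$ balls. These works do not give a polynomial running time for reaching an arbitrary fixed relative gap.

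The guarantees on the gap that we know of are more restricted. \citet{dvijotham} treat one smooth hidden layer and a small radius, and \citet{anderson} bound the relaxation error for one hidden layer in order to choose how to branch. \citet{awasthi} approximate the robust radius of quadratic classifiers and apply their approach to two-layer networks. The exact optimum of a network of width $n$ can be found in time $n^{(L-1)M}N^{O(1)}$, and the problem is W[1]-hard in $M$ \citep{froese}.

Our starting point is Maurey's sampling method \citep{pisier}. It underlies covering bounds for linear classes and networks \citep{zhang,bartlett}. Enumerating sparse averages also gives approximation schemes for polynomials on the simplex \citep{deklerk} and for operator norms \citep{brandao}. The latter work is the closest to ours in technique, and the case $p=1$ of Theorem~\ref{thm:hrub} is a direct use of the same covering. Two obstacles stand in the way of the remaining results:

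\begin{enumerate}[label=(\roman*)]
\item \textit{A covering ignores convexity.} RUB is exact when all weights after the first layer are nonnegative, whereas a Lipschitz estimate always pays an error term. To dominate RUB, we propagate inequalities between expectations through the layers.

\item \textit{A small covering must be constructed.} For $p>1$, dimension-free entropy bounds for linear classes are known from the theory of shattering dimensions \citep{mendelson,rudelson}. They do not provide an efficient deterministic construction. Enumerating sparse averages costs $M^{O(k)}$, and general net constructions are exponential in the dimension \citep{dadush}. In the Euclidean case one can truncate the spectrum and use a grid, as \citet{shi} do, but this argument is tied to the $L_2$ norm.
\end{enumerate}

For (ii) we exhibit one random walk that ends near the image of every perturbation with probability $2^{-O(qk)}$, in the spirit of the link between small-ball probabilities and entropy \citep{kuelbs}. We then derandomize the walk one step at a time with kernel herding \citep{chen,bach}, a standard way to compress kernel density estimates \citep{phillips}.

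\section{The Certification Problem}\label{sec:problem}

Write $[n]=\{1,\dots,n\}$, and let $[\cdot]^+$, $|\cdot|$, $\odot$ and inequalities act entrywise. A network with $L\ge2$ layers and input $x\in\R^M$ is given by
\[
z^1(x)=W^1x+b^1,\qquad z^{\ell+1}(x)=W^{\ell+1}[z^\ell(x)]^++b^{\ell+1}\quad(1\le\ell<L).
\]
We want to bound the difference $c^\top z^L$ between the score of a wrong class and that of the correct class. Unless stated otherwise we absorb $c^\top$ in the last layer, so that $z^L$ is a scalar. Fix $x$ and $\rho>0$, and put
\[
f(\delta)=z^L(x+\delta),\qquad \U=\{\delta:\|\delta\|_p\le\rho\},\qquad \OPT=\max_{\delta\in\U}f(\delta).
\]
The gap of an upper bound $B\ge\OPT$ is $B-\OPT$.

Since $f$ can be rescaled, the gap must be compared with a norm of the weights. For a matrix $A$, let $\|A\|$ be its largest singular value, and let $\|A\|_{r,q}$ be the $L_q$ norm of the vector of $L_r$ norms of its columns. Let $w_j$ be the $j$th row of $W^1$ and $\omega_j=\|w_j\|_q$. We use
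\[
P=|W^L|\cdots|W^2|\,\omega,\qquad S=\|W^L\|\cdots\|W^2\|\,\|W^1\|_{2,q}.
\]
These are variants of the path norm of \citet{neyshabur} and the spectral complexity of \citet{bartlett}. Both bound the Lipschitz constant of $f$ in the $L_p$ norm. Theorem~\ref{thm:hard} shows that the Lipschitz constant itself cannot take their place.

In statements about running time, $p$ is a fixed rational number or $\infty$, the data are rational, and $N$ is their total bit length.

\section{Sparse Robust Upper Bound for the $L_1$ norm}\label{sec:srub}

In this section $p=1$. Let
\[
\V_k=\Big\{\tfrac1k(v_1+\dots+v_k):\ v_i\in\{\pm\rho e_1,\dots,\pm\rho e_M\}\Big\}\subset\U .
\]
Every $\delta\in\U$ is the mean of a random vertex, and hence of a random point of $\V_k$ with small variance. The next lemma controls the effect of a ReLU on such a point. We write $\sd$ for the standard deviation.

\begin{lemma}\label{lem:jensen}
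Let $Z$ be a real random variable with finite variance. Then
\[
[\E Z]^+\le\E[Z]^+\le[\E Z]^++\tfrac12\sd(Z),
\]
and $\sd(\psi(Z))\le\sd(Z)$ for every $1$-Lipschitz function $\psi$.
\end{lemma}
\begin{proof} See Appendix~\ref{A1}. \end{proof}

Write $W^\ell_\pm=[\pm W^\ell]^+$. Define $\sigma^1=\rho\,\omega$ and $\sigma^{\ell+1}=|W^{\ell+1}|\sigma^\ell$, so that $\sigma^L=\rho P$. For each hidden layer choose vectors $s_\ell,t_\ell\ge0$ with $s_\ell+t_\ell\le1$. The auxiliary network is defined by $\gu^1(v)=\gl^1(v)=W^1(x+v)+b^1$ and
\begin{equation}\label{eq:aux}
\begin{aligned}
h^\ell&=t_\ell\odot\gl^\ell+s_\ell\odot\Big([\gl^\ell]^+-\frac{\sigma^\ell}{2\sqrt k}\Big),\\
\gu^{\ell+1}&=W_+^{\ell+1}[\gu^\ell]^+-W_-^{\ell+1}h^\ell+b^{\ell+1},\\
\gl^{\ell+1}&=W_+^{\ell+1}h^\ell-W_-^{\ell+1}[\gu^\ell]^++b^{\ell+1}.
\end{aligned}
\end{equation}
For $s=0$, the functions $\gu^\ell$ and $-\gl^\ell$ are the two branches of the network $g$ of \citet[Theorem 11]{rub}. Their bound and ours are therefore
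\[
\RUB=\inf_{t}\ \max_{v\in\V_1}\ \gu^L(v)\big|_{s=0},\qquad
\sRUB_k=\inf_{s,t}\ \max_{v\in\V_k}\ \gu^L(v).
\]
To express the gap, let $\alpha_+^1=\alpha_-^1=0$ and
\[
\alpha_+^{\ell+1}=W_+^{\ell+1}\alpha_+^\ell+W_-^{\ell+1}(\alpha_-^\ell+\sigma^\ell),\qquad
\alpha_-^{\ell+1}=W_+^{\ell+1}(\alpha_-^\ell+\sigma^\ell)+W_-^{\ell+1}\alpha_+^\ell .
\]

\begin{theorem}\label{thm:srub}
For every $k\ge1$,
\[
\OPT\ \le\ \sRUB_k\ \le\ \min\Big\{\RUB,\ \OPT+\frac{\alpha_+^L}{2\sqrt k}\Big\},
\qquad \alpha_+^L\le(L-1)\rho P .
\]
The second estimate in the minimum already holds for the choice $s=1$, $t=0$.
\end{theorem}

\begin{proof}
\textit{Validity.} Fix $s,t$ and $\delta\in\U$, and write $z^\ell=z^\ell(x+\delta)$. Let $\Delta\in\V_k$ be the average of $k$ independent random vertices with mean $\delta$, and evaluate \eqref{eq:aux} at $\Delta$. We show by induction that
\begin{equation}\label{eq:inv}
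\E\gl^\ell\le z^\ell\le\E\gu^\ell,\qquad \sd(\gl^\ell),\ \sd(\gu^\ell)\le\sigma^\ell/\sqrt k .
\end{equation}
For $\ell=1$ this holds by independence, since $|w_jv|\le\rho\,\omega_j$ at every vertex $v$. Suppose that it holds for $\ell$. Lemma~\ref{lem:jensen} gives $\E[\gu^\ell]^+\ge[z^\ell]^+$ and
\[
\E h^\ell\le t_\ell\odot\E\gl^\ell+s_\ell\odot[\E\gl^\ell]^+\le(t_\ell+s_\ell)\odot[z^\ell]^+\le[z^\ell]^+ .
\]
As $W_\pm^{\ell+1}\ge0$, the first part of \eqref{eq:inv} follows for $\ell+1$. Each entry of $[\gu^\ell]^+$ or $h^\ell$ is a $1$-Lipschitz function of the same entry of $\gu^\ell$ or $\gl^\ell$. Both vectors therefore have standard deviation at most $\sigma^\ell/\sqrt k$. The second part follows because $\sd$ is subadditive and $W_+^{\ell+1}+W_-^{\ell+1}=|W^{\ell+1}|$. Thus $f(\delta)\le\E\gu^L(\Delta)\le\max_{\V_k}\gu^L$.

\textit{Comparison with RUB.} If $s=0$, induction shows that the entries of $\gu^\ell$ are convex in $v$ and those of $\gl^\ell$ are concave. Since $\V_k$ lies in the convex hull of $\V_1$, we get $\max_{\V_k}\gu^L\le\max_{\V_1}\gu^L$ for every $t$.

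\textit{Gap.} Take $s=1$, $t=0$, and put $\epsilon=1/(2\sqrt k)$. Fix $v$ and now write $z^\ell=z^\ell(x+v)$. We claim that $\gu^\ell\le z^\ell+\epsilon\alpha_+^\ell$ and $\gl^\ell\ge z^\ell-\epsilon\alpha_-^\ell$. This is clear for $\ell=1$. If it holds for $\ell$, then
\[
[\gu^\ell]^+\le[z^\ell]^++\epsilon\alpha_+^\ell,\qquad h^\ell\ge[z^\ell]^+-\epsilon(\alpha_-^\ell+\sigma^\ell),
\]
and substitution in \eqref{eq:aux} proves it for $\ell+1$. Hence $\gu^L(v)\le\OPT+\epsilon\alpha_+^L$ on $\V_k\subset\U$. Finally, $\alpha_\pm^\ell\le(\ell-1)\sigma^\ell$ implies $\alpha_\pm^{\ell+1}\le\ell\,|W^{\ell+1}|\sigma^\ell=\ell\sigma^{\ell+1}$.
\end{proof}

For fixed $s,t$ the bound is an explicit function of the weights and can be minimized by backpropagation. For two layers, $\alpha_+^2=\rho\sum_j[-W^2_j]^+\omega_j$, so only neurons with a negative output weight contribute.

The improvement over RUB can be an arbitrarily large factor in the gap. Take $M=1$ and $f(\delta)=[\delta]^+-[\delta]^+$, so that $\OPT=0$ and $P=2$. Then
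\[
\RUB=\min_{0\le t\le1}\max\{(1-t)\rho,\,t\rho\}=\frac{\rho P}{4},\qquad \sRUB_k\le\frac{\rho P}{4\sqrt k}.
\]
Any relaxation that replaces each neuron by the convex hull of its own graph also returns at least $\rho P/4$, because at $\delta=0$ it allows the two neurons to take the values $\rho/2$ and $0$.

\section{Herded Robust Upper Bound for general $L_p$ norms}\label{sec:hrub}

We now allow any $p\in[1,\infty]$. It is convenient to bound an arbitrary function $F$ that satisfies
\begin{equation}\label{eq:lip}
|F(\delta)-F(\delta')|\le\|A(\delta-\delta')\|_r\qquad\forall\,\delta,\delta'\in\U,
\end{equation}
for a nonzero matrix $A\in\R^{n\times M}$ and a fixed rational $r\in(1,2]$. We will choose $A$ and $r$ for networks at the end. Put
\[
\Gamma=\rho\|A\|_{r,q},\qquad \eta=2k^{1/r-1}.
\]
We need two standard tools: Maurey's lemma and the greedy guarantee for kernel herding.

\begin{lemma}\label{lem:maurey}
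Let $Y$ be the average of $k$ independent copies of a random vector $X$ with $\|X\|_r\le1$. Then $\E\|Y-\E X\|_r^r\le\eta^r$. If $r=2$, then $\eta$ can be replaced by $k^{-1/2}$.
\end{lemma}
\begin{proof} See Appendix~\ref{A2}. \end{proof}

\begin{lemma}\label{lem:herd}
Let $\beta>0$, and for a finitely supported distribution $\mu$ on $\R^n$ define
\[
K_\mu(y)=\E_{u\sim\mu}\exp(-\beta\|u-y\|_r^r).
\]
Given $\mu$ and an integer $T\ge1$, one can select $T$ points of the support of $\mu$, with repetitions allowed, whose empirical distribution $\mu'$ satisfies $\sup_y|K_\mu(y)-K_{\mu'}(y)|\le\sqrt{2/T}$. The selection is deterministic and takes time polynomial in $T$ and the input size.
\end{lemma}
\begin{proof} See Appendix~\ref{A3}. \end{proof}

For $p=1$ the set $\V_k$ will suffice. For $p>1$ we build the attacks in three steps:
\begin{itemize}
\item \textit{Step \#1 - Sample without knowing the attack:} We define one random walk that ends near $A\delta/\Gamma$ with probability at least $6^{-qk}$, for every $\delta\in\U$.
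\item \textit{Step \#2 - Compress the walk:} We keep only $2^{O(qk)}$ points after each step, and show that no neighborhood of this probability is lost.
\item \textit{Step \#3 - Project:} We map the remaining points back to $\U$.
\end{itemize}

\subsection{\textit{Step \#1 - Sample without knowing the attack}}

Let $p>1$, so that $q<\infty$. Let $a_m=\|Ae_m\|_r$, and ignore the indices with $a_m=0$. Define $\pi_m=a_m^q/\|a\|_q^q$. Let $\pi$ be the distribution on pairs $(\xi,m)$ with $\xi=\pm1$ that gives each pair probability $\pi_m/2$, and associate with each pair the unit vector
\[
X(\xi,m)=\xi\,Ae_m/a_m .
\]

\begin{theorem}\label{thm:ball}
Let $Y$ be the average of $k$ independent copies of $X$ under $\pi$. For every $\delta\in\U$,
\[
\Pr\big(\|Y-A\delta/\Gamma\|_r^r\le2\eta^r\big)\ge6^{-qk}.
\]
\end{theorem}

\begin{proof}
By H\"older's inequality, $\lambda=1-\sum_m|\delta_m|a_m/\Gamma$ lies in $[0,1]$. Hence
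\[
\nu(\xi,m)=\mathbf 1\{\xi\delta_m>0\}\,\frac{|\delta_m|a_m}{\Gamma}+\lambda\,\frac{\pi_m}{2}
\]
is a probability distribution, and $\E_\nu X=A\delta/\Gamma$. Let $\mathcal E$ be the event in the statement, viewed as a set of $k$-tuples of pairs. Lemma~\ref{lem:maurey} and Markov's inequality give $\nu^{\otimes k}(\mathcal E)\ge1/2$.

Since $a_m/\Gamma=\pi_m^{1/q}/\rho$, the density of $\nu$ with respect to $\pi$ is
\[
\varphi(\xi,m)=2\cdot\mathbf 1\{\xi\delta_m>0\}\,\frac{|\delta_m|}{\rho}\,\pi_m^{-1/p}+\lambda .
\]
The first term has $L_p(\pi)$ norm at most $2\|\delta\|_p/\rho\le2$, so $\|\varphi\|_{L_p(\pi)}\le3$. The density of $\nu^{\otimes k}$ with respect to $\pi^{\otimes k}$ is a product and has $L_p$ norm at most $3^k$. A second use of H\"older's inequality yields
\[
\tfrac12\le\nu^{\otimes k}(\mathcal E)\le3^k\,\pi^{\otimes k}(\mathcal E)^{1/q}.
\]
Therefore $\pi^{\otimes k}(\mathcal E)\ge(2\cdot3^k)^{-q}\ge6^{-qk}$.
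\end{proof}

\subsection{\textit{Step \#2 - Compress the walk}}

The law of $Y$ has too many atoms to list, so we compress it while it is being built. Set
\[
\beta=qk/\eta^r,\qquad T=\lceil2^{15qk}\rceil .
\]
Let $\mu_0$ be the point mass at $0$. For $i=1,\dots,k$, let $\tilde\mu_i$ be the law of $u+X/k$, where $u\sim\mu_{i-1}$ and $X$ is drawn independently under $\pi$. Obtain $\mu_i$ from $\tilde\mu_i$ by Lemma~\ref{lem:herd}. Each $\tilde\mu_i$ has at most $2MT$ atoms, so the total time is polynomial in $T$ and the input size.

\begin{theorem}\label{thm:cover}
For every $\delta\in\U$, some point $u$ in the support of $\mu_k$ satisfies $\|u-A\delta/\Gamma\|_r\le5\eta$.
\end{theorem}

\begin{proof}
Let $Q_i$ be the law of $(X_1+\dots+X_i)/k$ for independent draws under $\pi$, with $Q_0=\mu_0$. The kernel is translation invariant, so
\[
K_{\tilde\mu_i}(y)-K_{Q_i}(y)=\E_\pi\big[K_{\mu_{i-1}}(y-X/k)-K_{Q_{i-1}}(y-X/k)\big].
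\]
Thus a step of the walk does not increase the uniform error, while a compression adds at most $\sqrt{2/T}$. Since $T\ge8^k\,2^{12qk}\ge8k^2e^{8qk}$, we obtain
\[
\sup_y|K_{\mu_k}(y)-K_{Q_k}(y)|\le k\sqrt{2/T}\le\tfrac12e^{-4qk}.
\]
Let $y=A\delta/\Gamma$. Theorem~\ref{thm:ball} gives $K_{Q_k}(y)\ge6^{-qk}e^{-2qk}\ge e^{-4qk}$, and therefore
\begin{equation}\label{eq:slack}
K_{\mu_k}(y)\ge\tfrac12e^{-4qk}>e^{-5qk}.
\end{equation}
Some $u$ in the support of $\mu_k$ must then have $\beta\|u-y\|_r^r\le5qk$, that is, $\|u-y\|_r\le5^{1/r}\eta\le5\eta$.
\end{proof}

Exact real arithmetic is not needed. Rounding $\beta$, the probabilities and the vectors $X(\xi,m)$ to $O(qk+\log N)$ bits changes $K_{Q_k}(y)$ by at most $e^{-4qk}/10$ for $\|y\|_r\le1$. The conclusion of \eqref{eq:slack} is unaffected, because $1/2-1/10>1/e$.

\subsection{\textit{Step \#3 - Project}}

\begin{theorem}\label{thm:hrub}
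Let $p\in[1,\infty]$, $r\in(1,2]$ and $k\ge1$. Let $T=(2M)^k$ if $p=1$ and $T=\lceil2^{15qk}\rceil$ if $p>1$. A deterministic algorithm constructs from $A$ a set $\D\subset\U$ with $|\D|\le T$, in time polynomial in $T$ and the input size, such that every $F$ satisfying \eqref{eq:lip} obeys
\[
\max_{\delta\in\D}F(\delta)\ \le\ \max_{\delta\in\U}F(\delta)\ \le\ \max_{\delta\in\D}F(\delta)+21\,\rho\,\|A\|_{r,q}\,k^{1/r-1}.
\]
If $p=1$, then $\D=\V_k$, and $21$ can be replaced by $2$, or by $1$ when $r=2$.
\end{theorem}

\begin{proof}
The left inequality follows from $\D\subset\U$. For the right one it suffices, by \eqref{eq:lip}, to find for each $\delta\in\U$ a point $\delta'\in\D$ such that $\|A(\delta-\delta')\|_r$ is at most the additive term.

If $p=1$, let $v$ be a random vertex with mean $\delta$, and apply Lemma~\ref{lem:maurey} to $X=Av/\Gamma$. Some outcome $\delta'\in\V_k$ has $\|A(\delta-\delta')\|_r\le\Gamma\eta$, or at most $\Gamma/\sqrt k$ when $r=2$.

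If $p>1$, compute for each $u$ in the support of $\mu_k$ a point $\delta_u\in\U$ with
\[
\|u-A\delta_u/\Gamma\|_r\le\min_{\delta\in\U}\|u-A\delta/\Gamma\|_r+\eta/2 .
\]
This is an approximate minimization of a Lipschitz convex function over a ball, which the ellipsoid method performs in polynomial time \citep{gls}. Let $\D$ consist of the points $\delta_u$. Given $\delta\in\U$, take $u$ from Theorem~\ref{thm:cover}. The minimum above is then at most $5\eta$, so
\[
\|A(\delta-\delta_u)\|_r\le\Gamma\,(5\eta+5\eta+\eta/2)=21\,\Gamma\,k^{1/r-1}.\qedhere
\]
\end{proof}

We call the right-hand side of Theorem~\ref{thm:hrub} the hRUB bound. Its gap is at most the additive term, and the best point of $\D$ is an attack that is optimal up to the same amount.

\begin{corollary}\label{cor:main}
For networks of any depth, width and input dimension, hRUB evaluates $f$ at no more than $T$ points and gives
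\begin{enumerate}[label=\alph*)]
\item an upper bound on $\OPT$ with gap at most $21\rho S/\sqrt k$, for $1\le p\le\infty$;
\item an upper bound on $\OPT$ with gap at most $21\rho P\,k^{-1/\max\{p,2\}}$, for $1\le p<\infty$.
\end{enumerate}
For $p=1$ the bound $\max_{\V_k}f+\rho\min\{P,S\}/\sqrt k$ is valid.
\end{corollary}

\begin{proof}
For a), take $r=2$ and $A=\|W^L\|\cdots\|W^2\|\,W^1$. Condition \eqref{eq:lip} holds because the ReLU is $1$-Lipschitz, and $\|A\|_{2,q}=S$. If $S=0$, then $f$ is constant.

For b), we may likewise assume $P>0$. Let $\lambda_j$ be the entries of the row vector $|W^L|\cdots|W^2|$. The numbers $\kappa_j=\lambda_j\omega_j/P$ sum to one; discard those that vanish. Put $\bar w_j=w_j/\omega_j$ and $r=\min\{2,q\}$, and let $A$ have rows $P\kappa_j^{1/r}\bar w_j$. Then
\[
|f(\delta)-f(\delta')|\le\sum_j\lambda_j|w_j(\delta-\delta')|
=P\sum_j\kappa_j|\bar w_j(\delta-\delta')|\le\|A(\delta-\delta')\|_r .
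\]
If $q<\infty$, Jensen's inequality with exponent $q/r\ge1$ gives
\[
\|A\|_{r,q}^q=P^q\sum_m\Big(\sum_j\kappa_j|\bar w_{jm}|^r\Big)^{q/r}\le P^q\sum_j\kappa_j\sum_m|\bar w_{jm}|^q=P^q .
\]
If $q=\infty$, then $|\bar w_{jm}|\le1$ gives $\|A\|_{r,q}\le P$ directly. Lastly, $1-1/r=1/\max\{p,2\}$. For $p=1$ both choices have $r=2$ and $\D=\V_k$, which proves the final claim.
\end{proof}

Theorem~\ref{thm:hrub} also applies directly to the adversarial loss, with no separate bound for each class. The softmax cross-entropy $\mathcal L(y,\cdot)$ has gradients of Euclidean norm at most $\sqrt2$. Let $z^L$ now be the full vector of scores, and compute $S$ with the full last layer. Then
\[
\max_{\delta\in\U}\mathcal L\big(y,z^L(x+\delta)\big)\le\max_{\delta\in\D}\mathcal L\big(y,z^L(x+\delta)\big)+21\rho S\sqrt{2/k}.
\]
Rescaling $A$ does not affect the construction, so one set $\D$, built from $W^1$ alone, serves all inputs $x$ and all labels $y$.

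\section{Lower Bounds}\label{sec:lower}

Both lower bounds rest on a linear map that sends the $L_p$ ball onto a set containing a large cube. The argument is a dual form of Littlewood's mixed-norm inequality.

\begin{lemma}\label{lem:cube}
Let $p\in[1,\infty]$, let $b\le q$ and $d$ be positive integers, and let $n=bd$. In time $2^{O(b)}n^{O(1)}$ one can construct $H\in\{\pm1\}^{n\times M}$ and a rational $\rho$ such that
\[
M\le2^b(2d)^4,\qquad[-1,1]^n\subset H\U,\qquad\rho M^{1/q}\le8\sqrt d .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{A4}. \end{proof}

We also use the \textit{identity embedding} $H=I_n$ with $\rho=\lceil n^{1/p}\rceil\le2n^{1/p}$, for which again $[-1,1]^n\subset H\U$. Throughout this section $x=0$.

\subsection{Methods that evaluate the network}

An \textit{evaluation method} receives $\U$, the first layer, and $|W^\ell|$ and $\|W^\ell\|$ for all $\ell\ge2$. It deterministically and adaptively queries values and gradients of $f$, and it must return a valid upper bound on $\OPT$. The bounds of Corollary~\ref{cor:main} are of this kind. The following resisting-oracle argument \citep{nemirovski} shows that their rates are optimal up to absolute constants, uniformly in $p$.

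\begin{theorem}\label{thm:query}
Let $k\ge1$. Suppose that an evaluation method makes at most $M^k$ queries if $p=1$, and at most $2^{qk}$ queries if $p>1$. Then on some three-layer network with $P=S>0$ its gap is at least $\rho S/(128\sqrt k)$. If $p\ge2$, then on some three-layer network with $P>0$ its gap is at least $\rho Pk^{-1/p}/32$.
\end{theorem}

\begin{proof}
Let $[-1,1]^n\subset H\U$, and let $\chi(y)=[y+1]^+-[y-1]^+-1$ be the projection onto $[-1,1]$. For $\xi\in\{\pm1\}^n$ and $\tau\in\{1/2,1\}$ consider
\[
f_{\xi,\tau}(\delta)=\Big[\frac1n\sum_{i=1}^n\xi_i\,\chi\big((H\delta)_i\big)-\tau\Big]^+ .
\]
Here $W^1$ consists of two copies of $H$, the row $W^2$ has $2n$ entries $\pm1/n$, and $W^3=1$. The method receives the same initial data for all $\xi$ and $\tau$. Moreover $f_{\xi,1}\equiv0$, while $f_{\xi,1/2}$ has maximum $1/2$ on $\U$.

Suppose that the method makes fewer than $e^{n/8}$ queries on a network with $\tau=1$. At each query, Hoeffding's inequality shows that the average in the display is at least $1/2$ for at most a fraction $e^{-n/8}$ of the vectors $\xi$. Hence some $f_{\xi,1/2}$ vanishes in a neighborhood of every query. The method returns the same value on this network, so that value is at least $1/2$. Its gap on the network with $\tau=1$ is thus at least $1/2$.

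For the first claim use Lemma~\ref{lem:cube} with $d=16k$, so that $n/8=2bk$. If $p>1$, take $b=\lfloor q\rfloor\ge q/2$; then $2^{qk}<e^{n/8}$. If $p=1$, take any $b$ with $2^b\ge(2d)^4$; then $M^k\le2^{2bk}<e^{n/8}$. In both cases $P=S=2M^{1/q}$, and so $\rho S\le64\sqrt k$.

For the second claim use the identity embedding with $n=16k$. Since $q\le2$, we have $2^{qk}<e^{n/8}$. Also $P=2$ and $\rho P\le4(16k)^{1/p}\le16k^{1/p}$.
\end{proof}

\subsection{Arbitrary algorithms}

The \textit{Satisfiability Hypothesis} (SH) of \citet{stearns} states that, for every $\zeta>0$, satisfiability of CNF formulas of length $\ell$ cannot be decided deterministically in time $2^{O(\ell^{1-\zeta})}$. We avoid the stronger Exponential Time Hypothesis, of which refutations were announced in October 2026. The announced algorithms do not contradict SH \citep{mit,molter}.

By the nearly linear PCP theorem \citep{dinur}, there are $\gamma>0$ and a polynomial-time map from CNF formulas of length $\ell$ to 3-CNF formulas with $n\le\ell(\log\ell)^{O(1)}$ variables and $m\le2n$ clauses with the following property. Satisfiable formulas remain satisfiable, and in the image of an unsatisfiable formula every assignment violates at least $\gamma m$ clauses. Distinguishing the two cases is therefore NP-hard, and under SH it cannot be done in time $2^{O(n^{1-\zeta})}$ for any $\zeta>0$.

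\begin{theorem}\label{thm:hard}
Fix $p$ and $0<\varepsilon\le1/2$. Consider deterministic algorithms that return an upper bound on $\OPT$ for two-layer networks. In a) and b), $k$ is part of the input.
\begin{enumerate}[label=\alph*)]
\item Under SH, no algorithm running in time $N^{O(k)}$ has gap $O(\rho\max\{P,S\}k^{-1/2-\varepsilon})$, and none has gap $O(\rho Pk^{-1/p-\varepsilon})$.
\item For $p=1$, the first claim of a) holds even for time $2^{k^{O(1)}}N^{O(k)}$.
\item There is an absolute constant $c>0$ such that gap $c\rho P$ is NP-hard for $p=\infty$, and gap $c\rho\operatorname{Lip}_p(f)$ is NP-hard for every $p$. Here $\operatorname{Lip}_p(f)$ is the Lipschitz constant of $f$ in the $L_p$ norm.
\end{enumerate}
\end{theorem}

\begin{proof}
We encode clauses by neurons, as in the NP-hardness proof of \citet{katz}, while keeping track of the norms. View each literal as a function $\lambda(y)=\pm y_i$ on $\R^n$, and each clause $C$ as a list of three literals. Define $f(\delta)=G(H\delta)$, where $[-1,1]^n\subset H\U$ and
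\[
G(y)=-\sum_C\bigg(\Big[-1-\sum_{\lambda\in C}\lambda(y)\Big]^++\sum_{\lambda\in C}\big[1-|\lambda(y)|\big]^+\bigg).
\]
This is a two-layer network, since $[1-|a|]^+=[a+1]^+-2[a]^++[a-1]^+$.

We have $G\le0$, with equality at any satisfying assignment in $\{\pm1\}^n$. For arbitrary $y$, set variable $i$ to true when $y_i>0$. A violated clause has $\lambda(y)\le0$ for its three literals, so its term in the sum is at least
\[
-1+\sum_{\lambda\in C}|\lambda(y)|+\sum_{\lambda\in C}(1-|\lambda(y)|)=2 .
\]
Thus $\OPT=0$ in the satisfiable case and $\OPT\le-2\gamma m$ in the other. The sign of any upper bound with gap less than $2\gamma m$ distinguishes them.

For each clause, the absolute output weights are $1$ and three copies of $(1,2,1)$. If $H$ has entries $\pm1$, the entries of $W^1$ are at most $3$ in absolute value for the first of these neurons and at most $1$ for the other nine. Hence $P\le15mM^{1/q}$ and $S\le\sqrt{19m}\sqrt{18m}\,M^{1/q}$. For the identity embedding $P\le15m$. Therefore
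\[
\rho\max\{P,S\}\le152\,m\sqrt d\quad\text{(Lemma~\ref{lem:cube})},\qquad
\rho P\le30\,m\,n^{1/p}\quad\text{(identity)}.
\]

a) Let $\zeta=\varepsilon/4$ and $k=\lceil n^{1-\zeta}\rceil$. Use Lemma~\ref{lem:cube} with $b=1$ and $d=n$ for the first claim, and the identity embedding for the second. Since $(1-\zeta)(a+\varepsilon)>a$ for all $a\in[0,1]$, the gap is $o(m)$ in both cases. As $N=n^{O(1)}$, the running time is $2^{O(n^{1-\zeta}\log n)}$, contrary to SH.

b) Suppose that the time is $O(2^{k^a}N^{ak})$ with $a\ge1$. Take $k=\lceil n^{1/(2a)}\rceil$, $d=\lceil k^{1+\varepsilon}\rceil$ and $b=\lceil n/d\rceil$, and add unused variables until there are $bd$ of them. Lemma~\ref{lem:cube} applies because $q=\infty$. The gap is $O(mk^{-\varepsilon/2})=o(m)$. Since $\log N=O(b+\log n)$, the logarithm of the total time is
\[
O\big(k^a+nk^{-\varepsilon}+k\log n\big)=O\big(n^{1-\varepsilon/(2a)}\big),
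\]
again contrary to SH.

c) Use the identity embedding. For $p=\infty$ we have $\rho P\le15m$, so $c\le\gamma/15$ suffices. For the last claim, the distinguishing problem remains NP-hard, for some absolute $\gamma>0$, when each variable occurs in exactly five clauses \citep{feige}. Then $m=5n/3$, and $G$ is $10$-Lipschitz in each coordinate. Hence $\rho\operatorname{Lip}_p(f)\le2n^{1/p}\cdot10n^{1/q}=12m$, and $c\le\gamma/12$ suffices.
\end{proof}

Part b) shows that the dimension-free number of attacks for $p>1$ has no computational counterpart for $p=1$. For fixed $1<p<\infty$, taking $k=\lceil\log N\rceil$ in Corollary~\ref{cor:main} gives gap $O(\rho P(\log N)^{-1/\max\{p,2\}})$ in polynomial time. Under SH this exponent is optimal: a better one would contradict a), after padding the input to size at least $2^k$ with unused coordinates.

\section{Conclusions}

We strengthened the Robust Upper Bound in two directions. For the $L_1$ ball, a closed-form extension of its auxiliary network is never worse and converges to the true worst case at rate $k^{-1/2}$. For every $L_p$ ball, a deterministically constructed set of attacks gives a provable upper bound whose relative gap does not depend on the dimension, width or depth. The rates are optimal in the senses of Section~\ref{sec:lower}.

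These are worst-case additive guarantees. They are informative when $\rho P$ or $\rho S$ is moderate compared with the margin, and we have not tested the methods experimentally. The constant in the exponent of hRUB is far too large for practice. Reducing it, and combining the construction with the matrices $A$ that local Lipschitz certificates provide in \eqref{eq:lip}, are natural next steps.

\appendix
\section{Proofs of Lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:jensen}}\label{A1}
The first inequality is Jensen's. For the second, use $[Z]^+\le[\E Z]^++[Z-\E Z]^+$ together with
\[
\E[Z-\E Z]^+=\tfrac12\E|Z-\E Z|\le\tfrac12\sd(Z).
\]
The last claim follows from $\sd(Z)^2=\frac12\E(Z-Z')^2$, where $Z'$ is an independent copy of $Z$. \qed

\subsection{Proof of Lemma~\ref{lem:maurey}}\label{A2}
Let $X_1,\dots,X_k$ be the copies and let $\xi_1,\dots,\xi_k$ be independent uniform signs. Symmetrization, Jensen's inequality in the signs, and subadditivity of $a\mapsto a^{r/2}$ give in turn
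\[
\E\Big\|\sum_i(X_i-\E X)\Big\|_r^r\le2^r\,\E\sum_j\Big|\sum_i\xi_iX_{ij}\Big|^r
\le2^r\,\E\sum_j\Big(\sum_iX_{ij}^2\Big)^{r/2}\le2^r\sum_i\E\|X_i\|_r^r\le2^rk .
\]
Divide by $k^r$. If $r=2$, independence gives $\E\|Y-\E X\|_2^2\le\E\|X\|_2^2/k\le1/k$. \qed

\subsection{Proof of Lemma~\ref{lem:herd}}\label{A3}
For $0<r\le2$ the kernel $\exp(-\beta\|u-y\|_r^r)$ is positive definite \citep{schoenberg}. It therefore equals $\langle\Phi(u),\Phi(y)\rangle$ for a map $\Phi$ into the unit sphere of a Hilbert space. Let $\bar\Phi=\E_{u\sim\mu}\Phi(u)$. Having chosen $u_1,\dots,u_i$, put $R_i=\sum_{j\le i}(\Phi(u_j)-\bar\Phi)$, with $R_0=0$. Then
\[
\E_{u\sim\mu}\|R_i+\Phi(u)-\bar\Phi\|^2=\|R_i\|^2+1-\|\bar\Phi\|^2\le\|R_i\|^2+1 .
\]
For each $u$ in the support, the squared norm on the left is a linear combination of polynomially many kernel values. Compute it to within $1/2$, and let $u_{i+1}$ have the smallest computed value. Then $\|R_{i+1}\|^2\le\|R_i\|^2+2$, and so $\|R_T\|^2\le2T$. For every $y$ we conclude that
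\[
|K_{\mu'}(y)-K_\mu(y)|=|\langle R_T,\Phi(y)\rangle|/T\le\sqrt{2/T}.
\]
\qed

\subsection{Proof of Lemma~\ref{lem:cube}}\label{A4}
Take a field of characteristic two whose size is between $d$ and $2d$. Evaluate every polynomial of degree at most three at $d$ distinct points, and turn one fixed bit of each value into a sign. This gives a list $\HH$ of at most $(2d)^4$ vectors in $\{\pm1\}^d$ whose coordinates are uniform and four-wise independent.

For $h$ uniform in $\HH$ and $u\in\R^d$, we have $\E(u^\top h)^2=\|u\|_2^2$ and $\E(u^\top h)^4\le3\|u\|_2^4$. By H\"older's inequality,
\[
\E|u^\top h|\ge\frac{(\E(u^\top h)^2)^{3/2}}{(\E(u^\top h)^4)^{1/2}}\ge\frac{\|u\|_2}{\sqrt3}\ge\frac{\|u\|_1}{\sqrt{3d}}\qquad(u\neq0).
\]
The left side is the support function of the compact convex set $\{\E[\phi(h)h]:\ \phi:\HH\to[-1,1]\}$, and $\|u\|_1$ is the support function of $[-1,1]^d$. Hence every point of $[-1,1]^d$ equals $\sqrt{3d}\,\E[\phi(h)h]$ for some such $\phi$.

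Index the rows of $H$ by $(i,j)\in[d]\times[b]$ and its columns by $(h,\xi)\in\HH\times\{\pm1\}^b$, and let the entry be $h_i\xi_j$. Then $M=2^b|\HH|$. Given $y\in[-1,1]^{d\times b}$, choose $\phi_j$ as above for its $j$th column. For each $h$, let $\nu_h$ be a distribution on $\{\pm1\}^b$ with mean $(\phi_1(h),\dots,\phi_b(h))$, and set
\[
\delta_{h,\xi}=\sqrt{3d}\;\nu_h(\xi)/|\HH| .
\]
Then $(H\delta)_{ij}=\sqrt{3d}\,\E[h_i\phi_j(h)]=y_{ij}$. Since $\|\nu_h\|_p\le1$, we have $\|\delta\|_p\le\sqrt{3d}\,|\HH|^{-1/q}$. Choose a rational $\rho$ between this number and its double. Then $[-1,1]^n\subset H\U$, and $b\le q$ gives
\[
\rho M^{1/q}\le2\sqrt{3d}\cdot2^{b/q}\le8\sqrt d .
\]
\qed

\end{document}
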